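# Classifying Reliably Under an Arbitrary Missingness Process: Additive Rules Suffice for Balanced Naive Models, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unknown missingness process can inspect a whole instance before choosing what to hide. The observed attributes then need not be independent, even if the complete ones are, and the usual argument for naive Bayes fails. We prove that additive rules nevertheless remain nearly optimal, provided that their weights depend on the missingness pattern. We consider known, conditionally independent distributions of $d$ categorical attributes, with probabilities bounded away from zero. Shrink the differences between the classes by a factor of order $\log^2 d$. Take any set-valued classifier that, in this weakened problem, keeps the true class with probability $1-\beta$ under every missingness process. We show that an additive classifier is equally reliable in the original problem and separates every pair of classes on every pattern on which the given classifier usually separates them. This holds for all $\beta$ below a threshold that depends only on the number of classes, and it assumes no distribution of the patterns. The proof shows that a process able to imitate the means of the observed attributes can, for a smaller difference between the classes, imitate their whole distribution. Some logarithmic loss is unavoidable.

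**Keywords:** naive Bayes, credal classification, missing not at random, coarsening, robust testing, strong data processing

## 1. Introduction

How should an incomplete instance be classified when nothing is known about why it is incomplete?

The *naive Bayes classifier* (NBC) adds up the evidence of the observed attributes and ignores the others. Corani and Zaffalon (2008) showed that a selective *missingness process* (MP) can make this rule fail badly, and that cross-validation may not reveal the failure. Their *naive credal classifier 2* (NCC2) returns a set of classes. Following the conservative inference rule (Zaffalon, 2005), it discards a class only if another class dominates it for every completion of the data. They also found that NCC2 can be very cautious when there are many attributes. This leaves open how much caution is really forced by ignorance about the MP, and what a classifier that avoids the rest would look like.

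We study these questions with a frequentist notion of reliability: the true class must be kept with high probability under every MP. Exact optima in such problems are described by least favorable distributions or by optimal transport (Huber and Strassen, 1973; Bhagoji et al., 2019). These descriptions have a variable for every possible instance and say little about the form of a good rule. Since an MP can create dependence of any order among the observed attributes, a classifier might gain a great deal by looking for it.

We prove that, for independent attributes with probabilities bounded away from zero, the gain is at most a squared logarithm in the strength of the attributes. For an arbitrary family of patterns we define a *separation index* by a linear program over additive rules. If the index is large, an additive rule separates two classes against every MP that uses those patterns (Theorem 1). If it is small, no reliable rule of any form separates them on all those patterns, even when the pattern is in fact unrelated to the data (Theorem 2). It follows that additive classifiers match any reliable classifier, pattern by pattern and at the same confidence level, up to this loss in strength (Theorem 5).

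Near-optimality of linear procedures is classical when the uncertainty is convex (Donoho, 1994; Goldenshluger et al., 2015). Here the instances that an MP can confuse with a given one form an arbitrary union of subcubes. Earlier results for this kind of uncertainty concern particular constraints:

- Globerson and Roweis (2006) optimize linear classifiers against a bounded number of deletions.
- Delgosha et al. (2022) obtain asymptotically optimal classifiers for Gaussian classes with a bounded number of corrupted coordinates.
- Liu et al. (2021) study mean estimation with budgets on rows, columns or entries.
- Ma et al. (2024), Verchand et al. (2026) and Caramanis et al. (2026) study estimation when a given fraction of the units is subject to an arbitrary MP.

Our theorems cover every family of patterns, however large or irregular. They also give a way of replacing sets of high probability by convex ones. This is the theme of Talagrand's convexity problem (Talagrand, 1995; Song, 2026), although we use no result from that literature.

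The proof decomposes the distribution of the patterns by the information bottleneck (Tishby et al., 1999) and uses its known link with strong data processing inequalities (Ahlswede and Gács, 1976; Anantharam et al., 2013). Decompositions into well-behaved components at a small cost in entropy appear in Austin (2018) and Eldan (2020). Our logarithmic number of halving steps is reminiscent of Alweiss et al. (2021), and matching conditional drifts is the idea behind the mimicking theorem of Gyöngy (1986).

After the setup in Section 2, we state the results in Section 3 and examine two examples in Section 4. The results are statistical. We do not give an efficient algorithm for computing the weights for a general family of patterns.

## 2. Setup

The *latent* instance $X=(X_1,\dots,X_d)$ has independent attributes given the class. Attribute $i$ takes values in a set $\mathcal A_i$ with $2\le|\mathcal A_i|\le k$. A product distribution is *$\alpha$-balanced* if every value of every attribute has probability at least $\alpha$.

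We treat missing and coarsened values together. Fix a rooted tree on each $\mathcal A_i$, with edge set $\mathcal E_i$. Let $n=\sum_i|\mathcal E_i|\le d(k-1)$ be the total number of edges. A *pattern* $S$ is a set of edges. The *manifest* instance $o(x,S)$ records $S$ and, for each $i$, the connected component of $x_i$ in the forest with edges $S\cap\mathcal E_i$.

Attribute $i$ is thus observed if $S\cap\mathcal E_i=\emptyset$ and missing if $\mathcal E_i\subseteq S$. If its tree is a path, the other cases report an ordinal value up to an interval. For binary attributes, $n=d$ and $S$ is just the set of missing attributes.

For $e\in\mathcal E_i$, let $e^+$ be the endpoint farther from the root and $e^-$ the other one. Let $\varphi_e(x)$ be the indicator that $x_i$ lies in the subtree rooted at $e^+$. It can be read from $o(x,S)$ whenever $e\notin S$. We describe the difference between product distributions $P$ and $Q$ by the vector $\theta=\theta(P,Q)$ with entries $\theta_e=\mathbb E_Q\varphi_e-\mathbb E_P\varphi_e$. Writing $\mathbf 1_a$ for the point mass at $a$, we have

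$$Q_i-P_i=\sum_{e\in\mathcal E_i}\theta_e\,(\mathbf 1_{e^+}-\mathbf 1_{e^-}), \tag{1}$$

because both sides have total mass zero and agree on every $\varphi_e$.

We write $\pi_u$ for the distribution of $n$ independent signs with mean vector $u$. The uniform distribution is $\pi_0$, and $\varepsilon$ always has distribution $\pi_0$. The symbols $\mathrm{KL}$, $\mathrm{TV}$ and $I$ denote relative entropy, total variation distance and mutual information. Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Reliability Under an Unknown Missingness Process

An MP is any rule, possibly randomized, that chooses $S$ after seeing $X$. Given a non-empty family $\mathcal G$ of patterns, a *$\mathcal G$-process* is an MP that always chooses $S\in\mathcal G$.

A *credal classifier* maps a manifest instance, possibly at random, to a set of classes. It is *$\beta$-reliable* for distributions $(P^c)_{c\in\mathcal C}$ if, for every class $c$ and every MP, it discards $c$ with probability at most $\beta$ when $X\sim P^c$.

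Naming a family $\mathcal G$ involves no assumption about the MP. The pattern is observed, so a classifier can suspend judgment whenever $S\notin\mathcal G$. The question is on which families it can afford to decide.

## 3. Introducing the Additive Credal Classifier

We first compare two classes and then pass to any finite number of them. Formal proofs are given in Appendix B.

### 3.1 The Separation Index

A *weight system* is a family $a=(a^S)_{S\in\mathcal G}$ of vectors in $\mathbb R^n$. It is *admissible* if $a^S_e=0$ whenever $e\in S$. Put

$$H_a(v)=\max\Big\{0,\ \max_{S\in\mathcal G}\langle a^S,v\rangle\Big\}.$$

For $0<\beta<1$, define

$$W_\beta(a)=\max_{\mathrm{law}(\xi)\le\pi_0/\beta}\mathbb E H_a(\xi)=\min_{u\in\mathbb R}\Big\{u+\beta^{-1}\,\mathbb E\big(H_a(\varepsilon)-u\big)^+\Big\}. \tag{2}$$

Both expressions are the average of the largest $\beta$-fraction of the values of $H_a(\varepsilon)$ (Rockafellar and Uryasev, 2002). This measures how much spurious evidence an MP can extract from pure noise by choosing the pattern. The *separation index* compares real evidence with this amount:

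$$\gamma_\beta(\theta,\mathcal G)=\max\Big\{\min_{S\in\mathcal G}\langle a^S,\theta\rangle:\ a\text{ admissible},\ W_\beta(a)\le1\Big\}. \tag{3}$$

The maximum is attained, since $W_\beta$ is a norm. The index is unchanged by changes of sign of the coordinates of $\theta$, and $\gamma_\beta(t\theta,\mathcal G)=t\gamma_\beta(\theta,\mathcal G)$ for $t\ge0$.

### 3.2 An Additive Dominance Test

Let $\theta=\theta(P,Q)$, let $\gamma=\gamma_\beta(\theta,\mathcal G)$, and let $a$ attain (3). Define the score

$$T(o(x,S))=\sum_{e\notin S}a^S_e\,\big(\varphi_e(x)-\mathbb E_P\varphi_e\big)-\frac\gamma2. \tag{4}$$

Like the log-odds of NBC, it is a sum with one term per attribute. A positive score discards $P$, and any other score discards $Q$.

**Theorem 1** *Let $P$ and $Q$ be product distributions with $\gamma_\beta(\theta(P,Q),\mathcal G)>2k$. Then*

$$P\{\exists S\in\mathcal G:\ T(o(X,S))\ge0\}\le\beta,\qquad Q\{\exists S\in\mathcal G:\ T(o(X,S))\le0\}\le\beta .$$

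The bounds hold for all patterns at once. They therefore remain true if the MP depends on the class or changes from one unit to the next.

### 3.3 When No Dominance Test Exists

The main result is a converse that applies to rules of any form.

**Theorem 2** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $P$ and $Q$ be product distributions, with $P$ $\alpha$-balanced, and let $0<\beta\le2^{-8}$. Suppose that*

$$\gamma_\beta(\theta(P,Q),\mathcal G)\le\frac{c_0\,\alpha}{k\log^2(2n)}. \tag{5}$$

*Consider any rule that discards $Q$ with probability at most $\sqrt\beta$ when $X\sim Q$, under every $\mathcal G$-process. Then there is a fixed pattern $S\in\mathcal G$ such that, when $X\sim P$, the rule applied to $o(X,S)$ discards $Q$ with probability less than $1/2$.*

The proof has two steps. The first uses convex duality: a small index yields an MP that shifts the mean of every observed coordinate by a prescribed amount.

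**Lemma 3** *Let $\theta\in[0,\infty)^n$ satisfy $\gamma_\beta(\theta,\mathcal G)\le1$. There is a joint distribution of $S\in\mathcal G$ and $\xi\in\{-1,1\}^n$ such that $\mathrm{law}(\xi)\le(2/\beta)\pi_0$ and $\mathbb E[\xi_e\mid S]\le\theta_e/2$ for every $e$, with equality if $e\notin S$.*

Such an MP defeats additive rules, but it may leave traces in the correlations. The second step removes those traces.

**Lemma 4** *There is $\tau=\tau(n)$, with $c/\log^2(2n)\le\tau\le1/100$ for an absolute constant $c>0$, such that the following holds. Let $0<\beta\le2^{-8}$ and $\vartheta\in[0,1]^n$. Let $(S,\xi)$ satisfy $\mathrm{law}(\xi)\le(2/\beta)\pi_0$ and $\mathbb E[\xi_e\mid S]\le\vartheta_e$ for every $e$, with equality if $e\notin S$. Then there is a sign vector $Y$, jointly distributed with $S$, such that:*

1. *given $S$, the signs $(Y_e)_{e\notin S}$ are independent and fair;*
2. *$\mathrm{TV}(\mathrm{law}(Y),\pi')\le1/20$ for some $\pi'$ with $\mathrm{KL}(\pi'\|\pi_{\tau\vartheta})\le6\tau^2\log(1/\beta)$.*

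The hypothesis concerns only conditional means, whereas the conclusion concerns the whole distribution. The construction is described in Appendix A.

### 3.4 Comparison With an Arbitrary Credal Classifier

Pairwise tests are combined as in Figure 1. We call the result an *additive credal classifier*.

```
PREPARATION
  For each ordered pair (c, c') of distinct classes:
    - choose a family G(c, c') of patterns, possibly empty;
    - if it is not empty, compute weights by (3) and form the score (4).

CLASSIFICATION OF AN INSTANCE WITH PATTERN S
  1. For each pair with S in G(c, c'), evaluate the score
     and mark the class that it discards.
  2. Return the unmarked classes, or any one class if all are marked.
```

Figure 1: The additive credal classifier.

Let $(P^c)_{c\in\mathcal C}$ be product distributions, and fix an $\alpha$-balanced product distribution $R$. The *weakened* distribution $P^c_t$ is the product with marginals $R_i+t(P^c_i-R_i)$. If the $P^c$ are themselves $\alpha$-balanced, $R_i$ can be the average of their marginals. Weakening then simply moves the classes towards their center.

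**Theorem 5** *Suppose that*

$$0<\beta\le\min\Big\{\frac1{16},\frac1{2|\mathcal C|}\Big\},\qquad 0<t\le\frac{c_0\,\alpha}{4k^2\log^2(2n)} .$$

*Take any credal classifier that is $\beta$-reliable for $(P^c_t)_{c\in\mathcal C}$. For $c\ne c'$, let $\mathcal G_{cc'}$ be the family of fixed patterns on which it discards $c'$ with probability at least $1/2$ when $X\sim P^c_t$. Then there is an additive credal classifier that is $\beta$-reliable for $(P^c)_{c\in\mathcal C}$ and never returns both $c$ and $c'$ when $S\in\mathcal G_{cc'}$.*

The given classifier needs to separate a pair only half of the time, with a pattern unrelated to the data. The additive one separates that pair on that pattern every time. The loss $1/t$ depends neither on the number of patterns nor on $\beta$, so exponentially small error probabilities are included.

### 3.5 Incomplete Learning Sets and Corrupted Values

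Theorem 5 also applies to learning. Regard a learning set of $N$ independent units as one instance with $Nd$ attributes, and let $\mathcal C$ be a finite grid of candidate product models. A reliable credal classifier is then a confidence region that is valid under every MP, including those that make the patterns of different units dependent or differently distributed.

For $\beta$ as in Theorem 5, any such region on the weakened grid is matched on the original grid by a region defined through weighted counts. The comparison holds for each individual arrangement of missing cells, and $n$ is replaced by $Nn$ inside the logarithm.

The index also governs the case in which values are changed without notice.

**Corollary 6** *Let $P$ and $Q$ be product distributions, and let $\mathcal F$ be a non-empty family of sets of attributes. An attacker sees $X$ and may change the attributes in one member of $\mathcal F$. Let $\mathcal G$ consist of the patterns in which the attributes in $U\cup U'$ are missing and the others are observed, for $U,U'\in\mathcal F$.*

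1. *Under the hypothesis of Theorem 1, some deterministic classifier errs with probability at most $\beta$ in each class against every attacker.*
2. *Under the hypotheses of Theorem 2, no deterministic classifier errs with probability at most $\sqrt\beta$ in each class against every attacker.*

## 4. Examples

In both examples the attributes are binary. Each equals 1 with probability $1/2$ under $P$ and $1/2+h$ under $Q$, where $0<h\le1/4$.

### 4.1 The Gain From Pattern-Dependent Weights

Split the attributes into two halves, and let $\mathcal G$ contain the patterns that lie within one half. Comparing the proportion of ones in an untouched half with $1/2+h/2$ is an additive rule. By Hoeffding's inequality, it errs with probability at most $2e^{-dh^2/4}$ under every $\mathcal G$-process. A strength $h$ of order $d^{-1/2}$ is therefore enough.

With equal class probabilities, NBC chooses $Q$ when the ratio of observed ones to observed zeros exceeds $-\log(1-2h)/\log(1+2h)$. This threshold lies in $(1,1.71]$. If $X\sim P$ and the MP hides all zeros in the first half, the ratio tends to 2. NBC then errs with probability tending to one, even for $h=1/4$.

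Now let a whole half be missing, and check all completions, as NCC2 does, using the true probabilities. Completing with zeros gives a ratio of at most 1. Completing with ones gives a ratio that is asymptotically at least 3. Both classes are therefore returned with probability tending to one, again even for $h=1/4$.

Thus both ignoring the missing values and checking all their completions can lose a factor of order $\sqrt d$ in strength.

### 4.2 Some Logarithmic Loss Is Necessary

Take $B=2\cdot4^b$ blocks of $b\ge12$ attributes each, so that $n=Bb$, and let $h=3/b$. Let $\mathcal G$ contain the patterns that hide exactly half of the blocks. In the spirit of the tail-based arguments of Ma et al. (2024), discard $Q$ if at least $2^{b-1}$ observed blocks consist only of zeros.

Under $Q$, the expected number of such blocks, observed or not, is $2^{b+1}(1-2h)^b\le2^{b+1}e^{-6}$. By Markov's inequality, $Q$ is discarded with probability at most $4e^{-6}<1/16$, whatever the MP. Under $P$, with any fixed pattern, the observed number is binomial with mean $2^b$. By Chebyshev's inequality, $Q$ is discarded with probability at least $1-2^{2-b}$. The conclusion of Theorem 2 therefore fails for $\beta=2^{-8}$.

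The index is nevertheless small. Given $\varepsilon$, hide the half of the blocks with the smallest sums, breaking ties at random. By symmetry, $\mathbb E[\varepsilon_e\mid S]$ has a common value $m$ for all $S$ and all $e\notin S$. Pairing the blocks shows that $bm$ is at least the expected maximum of two independent block sums. This is at least $\sqrt b/2$, by Khintchine's inequality with constant $1/\sqrt2$. For an admissible $a$ we obtain

$$W_\beta(a)\ge\mathbb E\langle a^S,\varepsilon\rangle=\frac mh\,\mathbb E\langle a^S,\theta\rangle .$$

Hence $\gamma_\beta\le h/m\le6/\sqrt b=O(1/\sqrt{\log n})$. The factor $\log^2(2n)$ in (5) cannot be replaced by $o(\sqrt{\log n})$.

## 5. Conclusions

For balanced naive models, ignorance about the missingness process does not call for a complicated classifier. Up to a squared logarithm in the strength of the attributes, any pair of classes that a reliable rule can separate on a family of patterns can be separated there by adding up weighted evidence. The weights must depend on the pattern, and Section 4.1 shows that they may have to ignore values that were observed. The separation index tells us, within the same factor, when suspending judgment is unavoidable.

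Several questions remain. The worst-case loss lies between $\sqrt{\log n}$ and $\log^2 n$. Our bounds deteriorate polynomially in $1/\alpha$, so they say little about very rare values. We do not treat dependent attributes, or coarsening that follows no fixed tree. Finally, the linear program (3) is exponentially large in general, and it would be useful to identify broad families of patterns for which good weights can be found quickly.

## Appendix A. From Conditional Means to Whole Distributions

In the setting of Lemma 4, the vector $F=\vartheta-\mathbb E[\xi\mid S]$ is non-negative and vanishes outside $S$. It is natural to give $Y_e$ a bias proportional to $F_e$, but the dependence on $S$ then makes the coordinates of $Y$ correlated. One can compensate by generating the coordinates in order and dividing each bias by the posterior mean of $F_e$. This fails if the earlier coordinates reveal that $F_e=0$.

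We therefore split the distribution of $S$ into components within which weak observations almost never lower a posterior mean by much. Within each component, $F$ can be replaced by its mean. The new vector is closer to $\vartheta$, and we repeat the operation.

All random variables below take finitely many values. Let $K$ be a channel with positive transition probabilities, and write $\nu K$ for its output distribution on input $\nu$. Call $\nu$ *regular* for $K$ if

$$\mathrm{KL}(\nu'K\|\nu K)\le\tfrac12\,\mathrm{KL}(\nu'\|\nu)\qquad\text{for every }\nu'. \tag{6}$$

**Lemma 7** *Let $O$ be the output of $K$ on a random input $\omega$. There is a random variable $\omega'$ such that $I(\omega;\omega')\le2I(\omega;O)$ and every conditional distribution of $\omega$ given $\omega'$ is regular for $K$.*

For a function $F(\omega)\in[0,2]^n$, let $K_F$ be the channel whose output $O$ has distribution $\pi_{F(\omega)/4}$. In the next two lemmas, $\omega\sim\nu$, where $\nu$ is regular for $K_F$, and

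$$0<\delta,\eta\le\tfrac12,\qquad L=\log(2/\eta),\qquad\rho=\frac{\delta}{60L}. \tag{7}$$

Given $(\omega,O)$, let $\tilde O$ have distribution $\pi_{\rho O}$. Given $\omega$ alone, it then has distribution $\pi_{\rho F(\omega)/4}$.

**Lemma 8** *Let $f:\{-1,1\}^n\to[0,1]$, let $p(\omega)=\mathbb E[f(\tilde O)\mid\omega]$, and suppose that $\bar p=\mathbb E p(\omega)\ge\eta$. Then $\nu\{p(\omega)<(1-\delta/2)\bar p\}\le\eta$.*

Fix an order of the coordinates. For $v\in[0,1/2]^n$, let $\mathcal R(v)$ be the set of distributions of sign vectors $Y$ such that $0\le\mathbb E[Y_e\mid Y_{<e}]\le v_e$ for all $e$.

**Lemma 9** *Let $0<s\le\rho/4$ and $\bar F=\mathbb E F(\omega)$. For every $\lambda\in\mathcal R((1-\delta)s\bar F)$ there are distributions $\lambda_\omega\in\mathcal R(sF(\omega))$ such that $\mathrm{TV}(\mathbb E\lambda_\omega,\lambda)\le4n\eta/\delta$.*

## Appendix B. Proofs

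We use the following standard facts.

**(F1)** If a distribution $\pi'$ on sign vectors has mean $u'$, then $\|u'-u\|^2\le2\,\mathrm{KL}(\pi'\|\pi_u)$. Moreover, $\mathrm{KL}(\pi_{u'}\|\pi_u)\le\sum_e(u'_e-u_e)^2/(1-u_e^2)$. The first bound follows from Pinsker's inequality and superadditivity of relative entropy with respect to a product. The second follows from the $\chi^2$ bound in each coordinate.

**(F2)** For every function $g$, we have $\mathbb E_{\nu'}g\le\mathrm{KL}(\nu'\|\nu)+\log\mathbb E_\nu e^g$, with equality when $\nu'$ is proportional to $e^g\nu$.

**(F3)** Let $Z$ be a function of independent variables, and let $Z_e$ be its infimum over the $e$-th variable. If $\sum_e(Z-Z_e)^2\le v$ everywhere, then $\log\mathbb Ee^{z(Z-\mathbb EZ)}\le z^2v/2$ for $z\ge0$ (Boucheron et al., 2013, Theorem 6.7 and its proof).

**(F4)** Let $A\subset\mathbb R^n$ be finite, let $G$ be convex and non-decreasing, and let $a^+$ be the coordinatewise positive part of $a$. Then $\mathbb EG(\max_{a\in A}\langle a^+,\varepsilon\rangle)\le\mathbb EG(\max_{a\in A}\langle a,\varepsilon\rangle)$. This is a case of the contraction principle (Ledoux and Talagrand, 1991, proof of Theorem 4.12).

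**Proof [Theorem 1]** Let $X$ have distribution $P$ or $Q$, and put $V=\varphi(X)-\mathbb E\varphi(X)$. Under $P$ the score equals $\langle a^S,V\rangle-\gamma/2$. Under $Q$ it is at least $\langle a^S,V\rangle+\gamma/2$. It suffices to show that $H_a(\sigma V)\ge\gamma/2$ has probability at most $\beta$, for each $\sigma\in\{-1,1\}$.

Given $X$, draw the signs $(\varepsilon_e)_{e\in\mathcal E_i}$, independently for different $i$, with probabilities

$$2^{-|\mathcal E_i|}\Big(1+\frac\sigma k\sum_{e\in\mathcal E_i}V_e\varepsilon_e\Big).$$

These are non-negative because $|V_e|\le1$. The attributes are independent and $V$ is centered, so $\varepsilon$ is uniform. Also $\mathbb E[\varepsilon\mid X]=\sigma V/k$.

Let $u$ attain the minimum in (2), so that $u\le1$. Jensen's inequality gives

$$\mathbb E\big(H_a(\sigma V)/k-u\big)^+\le\mathbb E\big(H_a(\varepsilon)-u\big)^+\le\beta(1-u).$$

Since $\gamma/(2k)>1$, Markov's inequality completes the proof. ■

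**Proof [Lemma 3]** By the minimax theorem, there is a distribution $\mu$ on $\mathcal G$ such that

$$\sum_S\mu(S)\langle a^S,\theta\rangle\le W_\beta(a) \tag{8}$$

for every admissible $a$. This extends to the cone $\mathcal K$ of systems with $a^S_e\le0$ for $e\in S$. Indeed, for such a system $a^+$ is admissible. Passing to $a^+$ does not decrease the left side of (8), and by (2) and (F4) it does not increase the right side.

Consider the pairs $(\xi',S')$ with $\mathrm{law}(\xi')\le\pi_0/\beta$ and $S'\in\mathcal G\cup\{*\}$. Let $\mathcal Y$ be the polytope of the systems $y^S=\mathbb E[\xi'\,1\{S'=S\}]$ that they generate. Its support function is $W_\beta$.

By (8) and separation, $(\mu(S)\theta)_S$ lies in the sum of $\mathcal Y$ and the polar cone of $\mathcal K$. That polar cone consists of the systems that are non-negative on $S$ and zero outside $S$. Hence some pair $(\xi',S')$ satisfies

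$$y^S_e\le\mu(S)\theta_e\quad\text{for all }e,\qquad\text{with equality if }e\notin S .$$

Put $q(S)=\Pr(S'=S)$ and $\mathcal G'=\{S:\mu(S)>0,\ \mu(S)\ge q(S)/2\}$. Then $\mu(\mathcal G')\ge1/2$. Draw $S$ from $\mu$ conditioned on $\mathcal G'$. With probability $q(S)/(2\mu(S))$, draw $\xi$ from the distribution of $\xi'$ given $S'=S$. Otherwise draw it uniformly.

Then $\mathbb E[\xi\mid S]=y^S/(2\mu(S))$, as required, and

$$\mathrm{law}(\xi)\le\frac{\mathrm{law}(\xi')}{2\mu(\mathcal G')}+\pi_0\le\frac2\beta\,\pi_0 .\qquad ■$$

**Proof [Lemma 7]** Let $\mu$ be the distribution of $\omega$, and let $I(\nu)$ be the mutual information across $K$ for input $\nu$. The function $\Gamma(\nu)=\mathrm{KL}(\nu\|\mu)+2I(\nu)$ is continuous on the distributions supported within the support of $\mu$.

By Carathéodory's theorem and compactness, some finite decomposition $\mu=\sum_wp_w\nu_w$, with all $p_w>0$, minimizes $\sum_wp_w\Gamma(\nu_w)$. Let $\omega'$ be the index of the component. Then

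$$I(\omega;\omega')=\sum_wp_w\,\mathrm{KL}(\nu_w\|\mu)\le\Gamma(\mu)=2I(\omega;O).$$

If a component $\nu$ is split further as $\sum_jq_j\nu_j$, minimality gives

$$0\le\sum_jq_j\Gamma(\nu_j)-\Gamma(\nu)=\sum_jq_j\big[\mathrm{KL}(\nu_j\|\nu)-2\,\mathrm{KL}(\nu_jK\|\nu K)\big].$$

For $\nu'\ll\nu$ and small $q>0$, apply this to $\nu=q\nu'+(1-q)\nu''$, where $\nu''=(\nu-q\nu')/(1-q)$. Both divergences involving $\nu''$ are $O(q^2)$. Dividing by $q$ and letting $q\to0$ gives (6). For other $\nu'$ the right side of (6) is infinite. ■

**Proof [Lemma 8]** Put $f_1=(f+\bar p)/2$. It takes values in $[\eta/2,1]$, and $\mathbb Ef_1(\tilde O)=\bar p$. Let $\Phi(u)=\mathbb E_{\pi_u}f_1$, which is affine in each coordinate, and let $g(o)=\log\Phi(\rho o)$. Thus $e^{g(O)}=\mathbb E[f_1(\tilde O)\mid O]$.

*Concentration given $\omega$.* For $u\in[-1/8,1/8]^n$, let $u'$ be the mean of the distribution $f_1\pi_u/\Phi(u)$. Differentiation gives

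$$\partial_e\log\Phi(u)=\frac{u'_e-u_e}{1-u_e^2}.$$

In particular $|\partial_e\log\Phi(u)|\le2$. The relative entropy of that distribution from $\pi_u$ is at most $L$, so (F1) gives $\|\nabla\log\Phi(u)\|^2\le4L$.

Changing the sign of $o_e$ multiplies $\Phi(\rho o)$ by $1-2\rho o_e\,\partial_e\log\Phi(\rho o)$, which lies in $[1/2,3/2]$. It therefore changes $g$ by at most $4\rho|\partial_e\log\Phi(\rho o)|$. The squares of these changes sum to at most $v:=64\rho^2L$.

Write $\bar g(\omega)=\mathbb E[g(O)\mid\omega]$. The coordinates of $O$ are independent given $\omega$, so (F3), applied to $g$ and $-g$, yields

$$\mathbb E[e^{zg(O)}\mid\omega]\le e^{z\bar g(\omega)+z^2v/2}\qquad(z\in\mathbb R). \tag{9}$$

*Concentration in $\omega$.* Let $\psi$ be any function of $O$. Put $\bar\psi=\mathbb E[\psi\mid\omega]$, and let $\nu'$ be proportional to $e^{2\bar\psi}\nu$. By (F2) and (6),

$$\log\mathbb Ee^{2\bar\psi}=2\,\mathbb E_{\nu'K}\psi-\mathrm{KL}(\nu'\|\nu)\le2\log\mathbb Ee^{\psi}.$$

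Take $\psi=z(g-\mathbb Eg)$ and put $\Psi(z)=\log\mathbb Ee^{z(\bar g-\mathbb Eg)}$. With (9), this gives

$$\Psi(2z)\le2\Psi(z)+z^2v .$$

The number $M=\sup_{z\ne0}\Psi(z)/z^2$ is finite, because $\bar g-\mathbb Eg$ is bounded and centered. The last inequality gives $4M\le2M+v$. Hence $\Psi(z)\le z^2v/2$ for all $z$.

*Conclusion.* Taking $z=1$ in this bound and in (9) gives $\log\bar p\le\mathbb Eg+v$. Chernoff's bound gives $\bar g\ge\mathbb Eg-\sqrt{2vL}$ outside a set of probability at most $e^{-L}\le\eta$. Outside that set, Jensen's inequality shows that

$$\frac{p(\omega)+\bar p}{2}=\mathbb E[e^{g(O)}\mid\omega]\ge\bar p\,e^{-v-\sqrt{2vL}}\ge(1-\delta/4)\,\bar p,$$

since $v+\sqrt{2vL}\le13\rho L\le\delta/4$. This is the claim. ■

**Proof [Lemma 9]** Let $u_e(y_{<e})$ be the conditional mean of coordinate $e$ under $\lambda$. We define the joint distribution of $\omega$ and $Y$ one coordinate at a time. Once $Y_{<e}$ is defined, put

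$$m_e=\mathbb E[F_e(\omega)\mid Y_{<e}],\qquad b_e=\frac{u_e(Y_{<e})}{\max\{m_e,(1-\delta)\bar F_e\}},$$

with $0/0=0$. Then $b_e$ is a function of $Y_{<e}$ with values in $[0,s]$. Given $(\omega,Y_{<e})$, draw $Y_e$ with mean $b_eF_e(\omega)$. The distribution $\lambda_\omega$ of $Y$ given $\omega$ belongs to $\mathcal R(sF(\omega))$.

Let $B_e=\{m_e<(1-\delta)\bar F_e\}$. Outside $B_e$ we have $\mathbb E[Y_e\mid Y_{<e}]=u_e$. On $B_e$ the two differ by at most $\bar F_e$. Coupling the two processes coordinate by coordinate gives

$$\mathrm{TV}(\mathbb E\lambda_\omega,\lambda)\le\sum_e\bar F_e\Pr(B_e).$$

We claim that each term is at most $4\eta/\delta$. This is clear if $\Pr(B_e)<\eta$, so suppose that $\Pr(B_e)\ge\eta$.

The same joint distribution of $(\omega,Y)$ is obtained by first drawing $\tilde O$ and then giving $Y_e$ the mean $(4b_e/\rho)\tilde O_e$. This works because $4b_e/\rho\le1$ and, given $\omega$, the sign $\tilde O_e$ is independent of $Y_{<e}$. In this construction $Y$ depends on $\omega$ only through $\tilde O$.

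Lemma 8 therefore applies to $f(\tilde O)=\Pr(B_e\mid\tilde O)$. Since $0\le F_e\le2$, it gives

$$(1-\delta)\bar F_e>\mathbb E[F_e(\omega)\mid B_e]=\frac{\mathbb E[F_e(\omega)p(\omega)]}{\bar p}\ge(1-\delta/2)\bar F_e-2\eta .$$

Thus $\bar F_e<4\eta/\delta$, which proves the claim. ■

**Proof [Lemma 4]** Set

$$J=\lceil\log_2(2n)\rceil,\qquad\delta=\frac1{2J},\qquad\eta=\frac1{160\,nJ^2}.$$

Define $L$ and $\rho$ by (7), and put $\tau=\rho/8=1/(960JL)$. This has the stated size.

*Successive decompositions.* Put $\omega_0=S$ and $F^0=\vartheta-\mathbb E[\xi\mid S]$. Then $F^0\in[0,2]^n$, and it vanishes outside $S$. For $j=1,\dots,J$, obtain $\omega_j$ from $\omega_{j-1}$ by Lemma 7, applied to the channel $K_{F^{j-1}}$. Generate these variables so that $\xi,\omega_0,\dots,\omega_J$ form a Markov chain, and put

$$F^j=\mathbb E[F^{j-1}\mid\omega_j]=\vartheta-\mathbb E[\xi\mid\omega_j],\qquad D_j=\mathbb E\|F^j-\vartheta\|^2 .$$

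Let $O$ be the output of $K_{F^{j-1}}$. By (F1),

$$I(\omega_{j-1};O)\le\mathbb E\,\mathrm{KL}(\pi_{F^{j-1}/4}\|\pi_{\vartheta/4})\le D_{j-1}/15 .$$

Using (F1) again, followed by data processing and Lemma 7, we obtain

$$
\begin{aligned}
D_j&\le2\,\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\xi\mid\omega_j)\,\|\,\pi_0\big)\\
&=2I(\xi;\omega_j)+2\,\mathrm{KL}(\mathrm{law}(\xi)\|\pi_0)\\
&\le\tfrac12D_{j-1}+2\log(2/\beta).
\end{aligned}
$$

Since $D_0\le n$ and $\beta\le2^{-8}$, it follows that

$$D_J\le\tfrac12+4\log(2/\beta)\le5\log(1/\beta).$$

Define $\pi'=\mathbb E\,\pi_{\tau F^J}$. By convexity and (F1),

$$\mathrm{KL}(\pi'\|\pi_{\tau\vartheta})\le\frac{\tau^2D_J}{1-\tau^2}\le6\tau^2\log(1/\beta).$$

*Returning to the pattern.* Put $s_j=(\rho/4)(1-\delta)^j$. Since $s_J\ge\tau$, the distribution $\pi_{\tau F^J}$ belongs to $\mathcal R(s_JF^J)$.

Suppose that we have a distribution in $\mathcal R(s_jF^j)$ for each value of $(\omega_j,\dots,\omega_J)$. By the Markov property, the distribution of $\omega_{j-1}$ given these variables is its distribution given $\omega_j$. It is regular for $K_{F^{j-1}}$, and the mean of $F^{j-1}$ under it is $F^j$.

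Lemma 9 therefore supplies distributions in $\mathcal R(s_{j-1}F^{j-1})$, indexed by $(\omega_{j-1},\dots,\omega_J)$. Their overall mixture differs from the previous one by at most $4n\eta/\delta$ in total variation.

After $J$ steps we have a distribution in $\mathcal R(s_0F^0)$ for each value of $(\omega_0,\dots,\omega_J)$. Draw $Y$ from it. Then

$$\mathrm{TV}(\mathrm{law}(Y),\pi')\le4nJ\eta/\delta=1/20 .$$

If $e\notin S$, then $F^0_e=0$, so $Y_e$ is fair given $(\omega_0,\dots,\omega_J)$ and $Y_{<e}$. The signs outside $S$ are therefore independent and fair given $S$. ■

**Proof [Theorem 2]** Write $\theta=\theta(P,Q)$ and $\kappa=\alpha\tau/(2k)$, with $\tau$ from Lemma 4. Choose $c_0$ so that (5) implies $\gamma_\beta(\theta,\mathcal G)\le\kappa$. Apply Lemma 3 to the vector $(|\theta_e|/\kappa)_e$ to obtain $(S,\xi)$.

Let $S_0$ be the set of edges that belong to $S$ with probability one. For $e\notin S_0$, put $\vartheta_e=|\theta_e|/(2\kappa)$. This is a conditional mean of a sign, so it is at most 1. For $e\in S_0$, put $\vartheta_e=0$ and replace $\xi_e$ by an independent fair sign. The hypotheses of Lemma 4 now hold. Let $Y$ and $\pi'$ be as in its conclusion.

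*From signs to attributes.* Given a sign vector $y$, draw the attributes independently, with distributions

$$P_i+\frac\alpha k\sum_{e\in\mathcal E_i}\operatorname{sign}(\theta_e)\,y_e\,(\mathbf 1_{e^+}-\mathbf 1_{e^-}). \tag{10}$$

These have positive entries, because $P$ is $\alpha$-balanced and every vertex has degree less than $k$.

If $y\sim\pi_{\tau\vartheta}$, the result is a product distribution $Q'$ with $\theta_e(P,Q')=\theta_e$ for $e\notin S_0$. By (1), $Q'_i$ and $Q_i$ give equal probability to each component of $S_0\cap\mathcal E_i$. Redraw each attribute within its component, according to $Q_i$ conditioned on that component. The two operations together form a kernel that sends $\pi_{\tau\vartheta}$ to $Q$. Apply this kernel to $Y$, and call the result $\tilde X$.

The redrawing does not alter the manifest instance, since $S_0\subseteq S$. The terms of (10) with $e\in S$ do not alter the probability of any component of $S$. The remaining signs are independent and fair given $S$. Consequently, given $S$, the manifest instance $o(\tilde X,S)$ has exactly the distribution that it would have under $P$ with that pattern fixed.

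*Bounding the probability of discarding $Q$.* Let $r(o)$ be the probability that the rule discards $Q$ on the manifest instance $o$. Put $f(x)=\max_{S'\in\mathcal G}r(o(x,S'))$. Choosing a maximizing pattern is a $\mathcal G$-process, so $\mathbb E_Qf\le\sqrt\beta$. Let $\tilde f(y)\in[0,1]$ be the mean of $f$ under the kernel started at $y$. Then $\mathbb E_{\pi_{\tau\vartheta}}\tilde f\le\sqrt\beta$.

Take $z=\frac12\log(1/\beta)$. By convexity of the exponential, $\mathbb E_{\pi_{\tau\vartheta}}e^{z\tilde f}\le1+e^z\sqrt\beta=2$. Hence (F2) gives

$$\mathbb E_{\pi'}\tilde f\le\frac{6\tau^2\log(1/\beta)+\log2}{z}\le12\tau^2+\frac14 .$$

It follows that

$$\mathbb E\,r(o(\tilde X,S))\le\mathbb E\tilde f(Y)\le12\tau^2+\frac14+\frac1{20}<\frac12 .$$

The left side is an average, over fixed patterns in $\mathcal G$, of the probability of discarding $Q$ under $P$. At least one of these probabilities is less than $1/2$. ■

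**Proof [Theorem 5]** Since $t\le1/2$, each $P^c_t$ is $(\alpha/2)$-balanced. Fix a pair with $\mathcal G_{cc'}\ne\emptyset$. The given classifier discards $c'$ with probability at most $\beta$ under $P^{c'}_t$ and every MP. It discards $c'$ with probability at least $1/2$ under $P^c_t$ and every fixed pattern in $\mathcal G_{cc'}$. Theorem 2, at level $\beta^2$, therefore implies

$$t\,\gamma_{\beta^2}\big(\theta(P^c,P^{c'}),\mathcal G_{cc'}\big)>\frac{c_0\,\alpha}{2k\log^2(2n)} .$$

By the bound on $t$, the index exceeds $2k$.

Use the families $\mathcal G_{cc'}$ in Figure 1, with weights computed at level $\beta^2$. Each class takes part in fewer than $2|\mathcal C|$ tests. By Theorem 1, the true class is marked with probability at most $2|\mathcal C|\beta^2\le\beta$, whatever the MP. If $S\in\mathcal G_{cc'}$, one of $c$ and $c'$ is marked, so they are not both returned. ■

**Proof [Corollary 6]** For the first statement, let $B=\{x:T(o(x,S))>0\text{ for all }S\in\mathcal G\}$. Choose $Q$ exactly when the received instance can be turned into a point of $B$ by changing the attributes in one member of $\mathcal F$.

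Under $Q$ this is correct whenever $X\in B$. Under $P$, an error implies that $X$ agrees with a point of $B$ outside some $U\cup U'$. The score of $X$ on the corresponding pattern is then positive. Theorem 1 bounds both error probabilities by $\beta$.

For the second statement, suppose that such a classifier exists. Let $A$ and $B$ be the sets of latent instances that it assigns to $P$ and to $Q$, respectively, after every allowed attack. Then $P(A)\ge1-\sqrt\beta$ and $Q(B)\ge1-\sqrt\beta$.

No $x\in A$ and $x'\in B$ agree outside a set $U\cup U'$. Otherwise the instance equal to $x'$ on $U$ and to $x$ elsewhere could be produced from both.

Now discard $Q$ whenever the manifest instance has no completion in $B$. Under $Q$ this happens with probability at most $\sqrt\beta$, for every $\mathcal G$-process. Under $P$ it happens with probability at least $1-\sqrt\beta$, for every pattern in $\mathcal G$. This contradicts Theorem 2. ■

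## References

R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *The Annals of Probability*, 4(6):925–939, 1976.

R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3):795–815, 2021.

V. Anantharam, A. Gohari, S. Kamath, and C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.

T. Austin. Measure concentration and the weak Pinsker property. *Publications Mathématiques de l'IHÉS*, 128:1–119, 2018.

A. N. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. In *Advances in Neural Information Processing Systems 32*, 2019.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

C. Caramanis, A. Kalavasis, and A. Kouridakis. Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050, 2026.

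G. Corani and M. Zaffalon. Learning reliable classifiers from small or incomplete data sets: the naive credal classifier 2. *Journal of Machine Learning Research*, 9:581–621, 2008.

P. Delgosha, H. Hassani, and R. Pedarsani. Robust classification under $\ell_0$ attack for the Gaussian mixture model. *SIAM Journal on Mathematics of Data Science*, 4(1):362–385, 2022.

D. L. Donoho. Statistical estimation and optimal recovery. *The Annals of Statistics*, 22(1):238–270, 1994.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176:737–755, 2020.

A. Globerson and S. Roweis. Nightmare at test time: robust learning by feature deletion. In *Proceedings of the 23rd International Conference on Machine Learning*, 2006.

A. Goldenshluger, A. Juditsky, and A. Nemirovski. Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 9(2):1645–1712, 2015.

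I. Gyöngy. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probability Theory and Related Fields*, 71:501–516, 1986.

P. J. Huber and V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. *The Annals of Statistics*, 1(2):251–263, 1973.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Z. Liu, J. Park, T. Rekatsinas, and C. Tzamos. On robust mean estimation under coordinate-level corruption. In *Proceedings of the 38th International Conference on Machine Learning*, 2021.

T. Ma, K. A. Verchand, T. B. Berrett, T. Wang, and R. J. Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704, 2024.

R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26(7):1443–1471, 2002.

A. Song. Sum of Gaussian vectors and large sets. arXiv:2602.22342, 2026.

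M. Talagrand. Are all sets of positive measure essentially convex? In *Geometric Aspects of Functional Analysis*, pages 295–310. Birkhäuser, 1995.

N. Tishby, F. C. Pereira, and W. Bialek. The information bottleneck method. In *Proceedings of the 37th Allerton Conference on Communication, Control, and Computing*, 1999.

K. A. Verchand, A. Pensia, S. Haque, and R. Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712, 2026.

M. Zaffalon. Conservative rules for predictive inference with incomplete data. In *Proceedings of the Fourth International Symposium on Imprecise Probabilities and Their Applications*, pages 406–415, 2005.
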